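# A trust-region superquadratic method for smooth systems of mixed equalities and inequalities under an error bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

A trust-region method with memory is proposed for systems of nonlinear equalities, general inequalities and simple bounds. Suppose that the iterates are bounded, the Jacobian is Lipschitz continuous, and some limit point is a solution at which a local error bound holds. Then the method converges quadratically, and it eventually evaluates the constraints and their Jacobian at one point per iteration. If the constraints have Hölder smoothness \(2+\nu\), where \(0<\nu\le 2\) is known within a factor of two, the R-order is at least the root \(\rho>2\) of \(t^{q+1}=2t^q+\nu\). Here \(q\) is the rank of the active constraint gradients, which need not be known or full. For every \(q\) and every such \(\nu\), no deterministic method based on values and Jacobians can guarantee a larger order per evaluation point. On infinitely differentiable problems, the order that such a method can guarantee exceeds the one obtained for \(\nu=2\) by at most \(2\cdot4^{-q}\).

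*Keywords:* Nonlinear equalities and inequalities; Trust-region methods; Error bound; Methods with memory; Optimal order

## 1. Introduction

We consider the system

\[
c_i(x)=0,\ i\in E,\qquad c_i(x)\le 0,\ i\in I,\qquad x\in\Omega=\{x\in\mathbb R^n: l\le x\le u\}, \tag{1.1}
\]

where \(c:\mathbb R^n\to\mathbb R^m\) is continuously differentiable and \(E,I\) partition \(\{1,\dots,m\}\). Bounds may be infinite, \(m\) and \(n\) are arbitrary, and solutions need not be isolated.

Macconi, Morini and Porcelli [10] rewrote (1.1) as a bound-constrained system of equations and gave two trust-region methods for it. Their main result [10, Theorem 4.2] is quadratic convergence when the Jacobian is Lipschitz continuous and an error bound holds on a full neighbourhood of a limit point that solves the system. Their Gauss–Newton method also needs a Jacobian of full rank. In the final phase, both methods evaluate the residual and its Jacobian at one point per iteration.

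An error bound that extends outside \(\Omega\) is restrictive [2]. A bound on \(\Omega\) alone suffices for the constrained Levenberg–Marquardt methods [1,9,11] and the LP-Newton method [4], which solve constrained subproblems. The order established for all these methods is two.

Higher orders have been obtained by using more points per iteration. The methods of Fan [5,6] for unconstrained equations reach order \(j+1\) under an error bound, with \(j\) evaluation points. The King–Werner method [18] for regular equations reaches order \(1+\sqrt2\), with a value at one point and a Jacobian at another. Per evaluation point, none of these orders exceeds two.

For one equation in one unknown, memory is known to help. Hermite interpolation at the last two iterates has order \(1+\sqrt3\) [16], and order three cannot be exceeded [3]. In several variables, Woźniakowski [19] showed that memory does not raise the maximal order of stationary methods. His notion of order rests on a one-step error estimate and does not exclude a gain in R-order. Recent lower complexity bounds for nonlinear systems, including one of order \(\log\log(1/\varepsilon)\) due to Shi and Wang, are discussed in [20].

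We show that the information used in [10] supports an order larger than two in every dimension, and we determine that order for smoothness up to four. Let \(q\) be the rank of the active constraint gradients at the limit, and let \(\rho(q,\nu)\) be the positive root of

\[
t^{q+1}=2t^q+\nu. \tag{1.2}
\]

- Our method converges quadratically under the assumptions made in [10] for the Levenberg–Marquardt method. In that setting it solves two linear systems with the same matrix per iteration. With constrained subproblems, it needs the error bound only on \(\Omega\).
- If in addition \(c\) has Hölder smoothness \(2+\nu\), \(0<\nu\le2\), and a parameter \(\tau\in(0,1]\) satisfies \(\tau\le\nu\le2\tau\), the R-order is at least \(\rho(q,\nu)>2\). The choice \(\tau=1\) covers both Lipschitz second derivatives and Lipschitz third derivatives.
- For all \(q\) and \(0\le\nu\le2\), no deterministic method can guarantee an order above \(\rho(q,\nu)\) per evaluation point. Since \(\rho(q,0)=2\), some smoothness beyond that assumed in [10] is necessary for any gain.
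- For \(C^\infty\) problems, no deterministic method can guarantee an order above \(\rho(q-1,1)\), which is at most \(\rho(q,2)+2\cdot4^{-q}\).

To our knowledge, the order \(\rho(q,\nu)\) and its optimality are new for \(q\ge2\), even for square systems with a nonsingular Jacobian. Table 1 gives some values. The gain decreases quickly with \(q\), and the lower bounds show that this is unavoidable.

**Table 1.** Orders per evaluation point.

| \(q\) | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| Lipschitz Jacobian (optimal) | 2 | 2 | 2 | 2 |
| Lipschitz second derivative (optimal) | 2.414 | 2.206 | 2.107 | 2.056 |
| Lipschitz third derivative (optimal) | 2.732 | 2.359 | 2.190 | 2.102 |
| \(C^\infty\) (cannot be exceeded) | 3 | 2.414 | 2.206 | 2.107 |

Several ingredients are borrowed. The second-order correction is of Chebyshev type; see [15] for its use in Levenberg–Marquardt methods. Higher derivatives are estimated from past evaluations in [14,17]. The switch between a fast step and a safeguard follows [9]. The exchange of stored data by a weighted determinant resembles the rule in [13]. An R-order estimate without linear independence of the steps was obtained in [7] for a quasi-Newton method. The lower bounds use a resisting oracle [12]. The main new step is estimate (4.12), which shows that the accuracy lost through nearly dependent steps has already been gained in earlier iterations.

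Section 2 collects preliminary material and Section 3 describes the method. Its convergence is studied in Section 4, the lower bounds are proved in Section 5, and Section 6 contains final remarks.

*Notations.* We use the Euclidean norm and the induced operator norms. We write \(J=c'\), \(c_k=c(x_k)\) and \(J_k=J(x_k)\), and similarly for other functions. The projection onto a closed convex set \(X\) is \(P_X\). The solution set of (1.1) is \(S\), and \(d(x,S)\) is the distance to it. The volume of a finite family of vectors is the square root of its Gram determinant. The empty family has volume 1 and span \(\{0\}\).

## 2. Preliminaries

For \(a\in\mathbb R^m\) let \(R(a)_i=a_i\) if \(i\in E\) and \(R(a)_i=\max\{a_i,0\}\) if \(i\in I\). The map \(R\) is 1-Lipschitz and is the gradient of the convex function \(\frac12\|R(\cdot)\|^2\). We associate with (1.1) the problem

\[
\min_{x\in\Omega}\ \theta(x)=\tfrac12 r(x)^2,\qquad r(x)=\|R(c(x))\|. \tag{2.1}
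\]

Then \(\nabla\theta=J^TR(c)\). For \(x_k\in\Omega\), the direction \(d_k=P_\Omega(x_k-\nabla\theta_k)-x_k\) vanishes exactly when \(x_k\) is stationary for (2.1), and

\[
\nabla\theta_k^Td_k\le-\|d_k\|^2,\qquad \|d_k\|\le\|J_k\|\,r_k. \tag{2.2}
\]

The reformulations \(\Theta(x)=0\), \(x\in\Omega\), studied in [10] are instances of (1.1) with \(c=\Theta\) and \(I=\emptyset\).

For \(2\le s\le4\) write \(s=a+b\), with \(a\) an integer and \(0<b\le1\). A map has *smoothness \(s\)* if it is \(a\) times continuously differentiable and its \(a\)th derivative is Hölder continuous with exponent \(b\). Thus smoothness 2, 3 and 4 mean Lipschitz first, second and third derivatives. We let \(\|\cdot\|_s\) be the maximum of this Hölder constant and the supremum norms of the derivatives of orders \(0,\dots,a\).

We will use Hoffman's bound [8]: the distance from a point to the solution set of a consistent system of linear equalities and inequalities is at most a constant times the norm of the violation. The constant depends only on the coefficient matrices.

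## 3. The method and its algorithmic options

The iterates belong to \(\Omega\). The method stops at a stationary point of (2.1), so we assume that no iterate is stationary. Subproblems are posed on a fixed set \(Q\), which is either \(\Omega\) or \(\mathbb R^n\).

An iteration starts with the Levenberg–Marquardt point

\[
y_k=\arg\min_{x\in Q}\ \|R(c_k+J_k(x-x_k))\|^2+r_k\|x-x_k\|^2 . \tag{3.1}
\]

The step \(p_k=y_k-x_k\) is nonzero because \(x_k\) is not stationary. Let \(u_k=p_k/\|p_k\|\).

Next we estimate the second derivative of \(c\) along \(u_k\). We keep a list \(\mathcal L_k\subset\{0,\dots,k-1\}\) of earlier iterations whose directions \(u_j\) are linearly independent. With each \(u_j\) we store a matrix \(M_j\approx c''[u_j,\cdot]\) and a vector \(z_j\approx c''[u_j,u_j]\). We decompose

\[
u_k=\sum_{j\in\mathcal L_k}\lambda_ju_j+v_k,\qquad v_k\perp u_j\ \text{ for } j\in\mathcal L_k, \tag{3.2}
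\]

where the dependence of \(\lambda_j\) on \(k\) is suppressed, and set

\[
\hat h_k=\sum_{i\in\mathcal L_k}\lambda_i^2z_i+2\sum_{i\in\mathcal L_k}\lambda_iM_i\Big(v_k+\sum_{j\in\mathcal L_k,\ j<i}\lambda_ju_j\Big). \tag{3.3}
\]

Let \(h_k\) be the projection of \(\hat h_k\) onto the ball \(\{h:\|h\|\le\Lambda_k\}\), whose radius is updated below. The corrected point is

\[
w_k=\arg\min_{x\in Q}\ \big\|R\big(c_k+\tfrac12\|p_k\|^2h_k+J_k(x-x_k)\big)\big\|^2+r_k\|x-y_k\|^2 . \tag{3.4}
\]

If \(x_{k+1}=P_\Omega(w_k)\) is accepted, we put \(s_k=x_{k+1}-x_k\) and form

\[
M_k=\frac{J_{k+1}-J_k}{\|p_k\|},\qquad
z_k=\frac{6(c_k-c_{k+1})+(2J_k+4J_{k+1})s_k-2(J_{k+1}-J_k)(s_k-p_k)}{\|p_k\|^2}. \tag{3.5}
\]

The list is managed through the weights and scaled directions

\[
\phi_j=(j+1)\,r_j^{\tau},\qquad a_j=u_j/\phi_j .
\]

We call the procedure TRM (Trust-Region method with Memory). It starts from \(x_0\in\Omega\), \(\mathcal L_0=\emptyset\) and \(\Lambda_0=1\).

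**TRM method – \(k\)th iteration.**

Input: \(x_k\), \(\mathcal L_k\), \(\Lambda_k\), and fixed parameters \(\beta_1,\beta_2\in(0,1)\), \(\tau\in(0,1]\), \(\bar\Delta>0\).

1. Compute \(y_k\), \(h_k\) and \(w_k\) from (3.1)–(3.4), and let \(x^+=P_\Omega(w_k)\).
2. If
\[
\|x^+-y_k\|\le\|p_k\|\quad\text{and}\quad r(x^+)\le\beta_1r_k, \tag{3.6}
\]
perform Step 3. Otherwise perform Step 4.
3. *(Fast iteration.)* Set \(x_{k+1}=x^+\), compute (3.5), and let \(\Lambda_{k+1}=\max\{\Lambda_k,1+\|M_k\|\}\). Define
\[
g_k=\max\big\{\|v_k\|,\ \phi_j|\lambda_j|\ (j\in\mathcal L_k)\big\}
\]
and obtain \(\mathcal L_{k+1}\) as follows.
   - (a) Add \(k\) to the list. If \(g_k>\|v_k\|\), remove one \(i\in\mathcal L_k\) with \(\phi_i|\lambda_i|=g_k\).
   - (b) While some listed \(a_j\) is at distance less than 1 from the span of the other listed vectors, remove one such \(j\).
4. *(Trust-region iteration.)* Keep the list and \(\Lambda_k\) unchanged, and let \(m_k(p)=\frac12\|R(c_k+J_kp)\|^2\). For \(\Delta=\bar\Delta,\bar\Delta/2,\dots\) choose \(p\) such that
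\[
x_k+p\in\Omega,\quad \|p\|\le\Delta,\quad m_k(p)\le\min\{m_k(td_k):0\le t\le1,\ t\|d_k\|\le\Delta\},
\]
until \(\theta_k-\theta(x_k+p)\ge\beta_2(m_k(0)-m_k(p))\). Set \(x_{k+1}=x_k+p\).

A fast iteration evaluates \(c\) and \(J\) only at \(x_{k+1}\), and no evaluation is ever made outside \(\Omega\). The list has at most \(n\) elements, so (3.3) takes \(O(mn^2)\) operations.

In general, (3.1) and (3.4) are equivalent to convex quadratic programs. If \(Q=\mathbb R^n\) and \(I=\emptyset\), they are linear systems with the common matrix \(J_k^TJ_k+r_kI_n\), where \(I_n\) is the identity. This option matches the setting of [10].

## 4. Convergence results

Let \(\{x_k\}\) be generated by the TRM method with either choice of \(Q\). The letter \(C\) denotes positive constants independent of \(k\), whose value may change from line to line. The first assumption corresponds to [10, Assumption 4.1].

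**Assumption 4.1.** For some \(\delta_0>0\), an open, bounded and convex set \(L\) contains all points within distance \(\delta_0\) of an iterate. On \(L\), we have \(\|J\|\le\chi\) and \(J\) is Lipschitz continuous with constant \(\gamma\).

At a fast iteration (3.6) gives \(\|s_k\|\le2\|p_k\|\). Hence \(\|M_k\|\le2\gamma\), and for all \(k\)

\[
\|h_k\|\le\Lambda_k\le1+2\gamma . \tag{4.1}
\]

**Theorem 4.1.** *Under Assumption 4.1, the loop in Step 4 is finite, \(\{r_k\}\) is decreasing, and every limit point of \(\{x_k\}\) is stationary for (2.1).*

**Proof.** Let \(K\ge1\) be a Lipschitz constant for \(\nabla\theta\) on \(L\) and for all \(\nabla m_k\). Using (2.2) with \(t=\min\{\Delta/\|d_k\|,1/K\}\), every trial step in Step 4 satisfies

\[
m_k(0)-m_k(p)\ge\tfrac12\|d_k\|\min\{\Delta,\|d_k\|/K\}.
\]

If \(\Delta\le\delta_0\), then also \(|\theta(x_k+p)-m_k(p)|\le K\Delta^2\). So the loop stops at the latest when \(\Delta\le\min\{\delta_0,(1-\beta_2)\|d_k\|/(2K)\}\). Since \(\{d_k\}\) is bounded, it follows that \(\theta_k-\theta_{k+1}\ge\|d_k\|^2/C\). The same inequality holds at fast iterations, by (3.6) and (2.2). Thus \(d_k\to0\), and the last claim follows by continuity. \(\square\)

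**Assumption 4.2.** The sequence \(\{x_k\}\) has a limit point \(x^*\in S\), and there are \(\kappa>0\) and an open ball \(U\) centred at \(x^*\) such that

\[
d(x,S)\le\kappa\,r(x)\qquad\text{for all }x\in U\cap Q. \tag{4.2}
\]

For \(Q=\mathbb R^n\) and \(c=\Theta\), this is [10, Assumption 4.2]. For \(Q=\Omega\) it is weaker. We may shrink \(U\) so that \(U\subset L\). Then \(r(x)\le\chi\,d(x,S)\) near \(x^*\).

The first lemma applies to both subproblems. It is a variant of a standard estimate for constrained Levenberg–Marquardt steps, cf. [1,9].

**Lemma 4.1.** *Let Assumption 4.2 hold, \(y\in Q\) and \(\mu>0\). Let \(\ell\) be an affine map with \(\|\ell(x)-c(x)\|\le e(\|x-y\|)\) on \(U\), where \(e\) is nondecreasing. Put*

\[
\delta=d(y,S)+e(d(y,S))/\sqrt\mu ,
\]

*and suppose that \(U\) contains the closed ball of radius \(3\delta\) about \(y\). Then the minimizer \(w\) of \(\|R(\ell(x))\|^2+\mu\|x-y\|^2\) over \(Q\) satisfies*

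\[
\|w-y\|\le\delta,\qquad d(w,S)\le4\kappa\,e(3\delta)+4\kappa^2\mu\delta .
\]

**Proof.** Comparing \(w\) with a point of \(S\) nearest to \(y\) gives the first inequality. Let \(\bar w\in S\) be nearest to \(w\) and let \(D=\|w-\bar w\|\). Then \(D\le2\delta\) and \(\|\bar w-y\|\le3\delta\). Comparing \(w\) with \(\bar w\),

\[
\|R(\ell(w))\|^2\le e(3\delta)^2+\mu\big(\|\bar w-y\|^2-\|w-y\|^2\big)\le e(3\delta)^2+4\mu\delta D .
\]

By (4.2),

\[
D\le2\kappa e(3\delta)+2\kappa\sqrt{\mu\delta D}\le2\kappa e(3\delta)+D/2+2\kappa^2\mu\delta,
\]

which is the second inequality. \(\square\)

The quality of the correction is measured by

\[
\omega_k=\big\|c(y_k)-c_k-J_kp_k-\tfrac12\|p_k\|^2h_k\big\| .
\]

**Lemma 4.2.** *Under Assumptions 4.1 and 4.2, \(x_k\to x^*\). For all large \(k\) the iteration is fast, and*

\[
r_k/C\le\|p_k\|\le Cr_k,\qquad r(y_k)+\omega_k\le Cr_k^2,\qquad \|w_k-y_k\|\le Cr_k^{3/2}, \tag{4.3}
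\]

\[
r_{k+1}\le\chi\,d(w_k,S)\le C(\omega_k+r_k^3)\le Cr_k^2, \tag{4.4}
\]

\[
r_k/\chi\le\|x_k-x^*\|\le Cr_k. \tag{4.5}
\]

**Proof.** Let \(\|x_k-x^*\|<\epsilon\), with \(\epsilon\) small. Apply Lemma 4.1 to (3.1) with \(y=x_k\), \(\mu=r_k\) and \(e(t)=\gamma t^2\). By (4.2) we have \(\delta\le Cr_k\). Hence \(\|p_k\|\le Cr_k\) and \(d(y_k,S)\le Cr_k^2\), and so \(r(y_k)\le Cr_k^2\). The lower bound on \(\|p_k\|\) follows from \(r_k\le r(y_k)+\chi\|p_k\|\), and (4.1) gives \(\omega_k\le Cr_k^2\).

Now apply the lemma to (3.4) with \(y=y_k\), \(\mu=r_k\) and \(e(t)=\omega_k+\gamma\|p_k\|t+\gamma t^2\). Here

\[
\delta\le C\big(r_k^2+\omega_k/\sqrt{r_k}\big)\le Cr_k^{3/2},\qquad d(w_k,S)\le C(\omega_k+r_k\delta)\le C(\omega_k+r_k^3).
\]

Since \(S\subset\Omega\), both \(d(x^+,S)\) and \(\|x^+-w_k\|\) are at most \(d(w_k,S)\). Thus (3.6) holds if \(\epsilon\) is small enough, and (4.3) and (4.4) follow. The choice of \(\epsilon\) does not depend on \(k\).

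In particular, \(\|x_k-x^*\|<\epsilon\) implies \(\|s_k\|\le Cr_k\) and \(r_{k+1}\le\beta_1r_k\). Since \(x^*\) is a limit point, some \(k\) satisfies \(\|x_k-x^*\|+Cr_k/(1-\beta_1)<\epsilon\). By induction all later iterates stay within \(\epsilon\) of \(x^*\), and their steps are summable. So \(x_k\to x^*\), and summing the steps from any large \(k\) onwards gives the upper bound in (4.5). The lower bound follows from \(r(x^*)=0\). \(\square\)

Let \(N\) be the subspace of vectors \(v\) such that

- \(\nabla c_i(x^*)^Tv=0\) whenever \(c_i(x^*)=0\), and
- \(v_i=0\) whenever \(x_i^*\) is at a bound of \(Q\).

We define \(q=n-\dim N\). This is the rank of the active constraint gradients, with the simple bounds counted only when \(Q=\Omega\). The next lemma shows that the correction is of second order and that the directions \(u_k\) are almost orthogonal to \(N\).

**Lemma 4.3.** *Under Assumptions 4.1 and 4.2, for all large \(k\),*

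\[
\|s_k-p_k\|\le Cr_k^2,\qquad \|P_Nu_k\|\le Cr_k. \tag{4.6}
\]

*In particular, \(q\ge1\).*

**Proof.** Let \(J_*=J(x^*)\), so that \(\|J_k-J_*\|\le Cr_k\) by (4.5). Put

\[
b=c_k+J_kp_k+\tfrac12\|p_k\|^2h_k,\qquad t=w_k-y_k,\qquad \xi=R(b+J_kt).
\]

Comparing \(w_k\) with \(y_k\) in (3.4) gives \(\|\xi\|\le\|R(b)\|\le r(y_k)+\omega_k\le Cr_k^2\). Let \(A=\{i\in I:\xi_i>0\}\), and consider the following linear system in \(t'\):

\[
(J_*t')_i=(J_*t)_i\ \ (i\in E),\qquad (J_*t')_i\le(J_*t)_i\ \ (i\in A),\qquad \min\{0,t\}\le t'\le\max\{0,t\},
\]

where the last inequalities are componentwise. It is solved by \(t\).

For \(i\in E\) we have \(|(J_kt)_i|=|\xi_i-b_i|\le Cr_k^2\). For \(i\in A\) we have \((J_kt)_i>-b_i\ge-Cr_k^2\). Also \(\|(J_k-J_*)t\|\le Cr_k^2\) by (4.3). So the zero vector violates the system by at most \(Cr_k^2\). There are finitely many sets \(A\), and Hoffman's bound yields a solution with \(\|t'\|\le Cr_k^2\).

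This solution satisfies \(y_k+t'\in Q\), \(\|t'-t\|\le\|t\|\) and \(\xi^TJ_*(t'-t)\le0\). The optimality condition for (3.4) therefore gives

\[
0\le\xi^TJ_k(t'-t)+r_kt^T(t'-t)\le Cr_k^3\|t\|-r_k\|t\|^2 .
\]

Hence \(\|t\|\le Cr_k^2\), and \(\|s_k-p_k\|\le\|t\|+d(w_k,S)\le Cr_k^2\).

Now let \(v\in N\) be a unit vector. For large \(k\), small displacements of \(y_k\) along \(\pm v\) remain in \(Q\). The optimality condition for (3.1) gives

\[
r_kv^Tp_k=-(J_kv)^TR(c_k+J_kp_k).
\]

The last factor has norm at most \(r(y_k)+\gamma\|p_k\|^2\le Cr_k^2\). Its components with \(c_i(x^*)<0\) vanish for large \(k\), and for the other components \(|(J_kv)_i|\le Cr_k\). Thus \(|v^Tp_k|\le Cr_k^2\), and (4.3) completes the proof of (4.6). Since \(\|u_k\|=1\), it follows that \(N\ne\mathbb R^n\). \(\square\)

We turn to the list. Let \(V_k\) be the volume of \(\{a_j:j\in\mathcal L_k\}\).

**Lemma 4.4.** *Let Assumptions 4.1 and 4.2 hold. Then \(V_k\ge1\) for all \(k\), and at a fast iteration*

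\[
\phi_i|\lambda_i|V_k\le\prod_{j\in\mathcal L_k\setminus\{i\}}\phi_j^{-1}\quad(i\in\mathcal L_k),\qquad\quad g_kV_k\le\phi_kV_{k+1}. \tag{4.7}
\]

*Moreover, if \(j_0\) is large enough, no list contains more than \(q\) indices \(j\ge j_0\).*

**Proof.** By Step 3(b), each listed \(a_j\) is at distance at least 1 from the span of the others. This gives \(V_k\ge1\), and

\[
\Big\|\sum_{j\in\mathcal L_k}\xi_ja_j\Big\|\ge\max_j|\xi_j|\qquad\text{for all real }\xi_j. \tag{4.8}
\]

By (3.2), replacing \(a_i\) by \(u_k-v_k\) gives a family of volume \(\phi_i|\lambda_i|V_k\). Replacing it by \(u_k\) gives at least this volume, since \(v_k\) is orthogonal to the listed vectors. Hadamard's inequality now proves the first part of (4.7).

Appending \(u_k\) to the family gives volume \(\|v_k\|V_k\). So in both cases of Step 3(a) the new volume is at least \(g_kV_k/\phi_k>0\). Each removal in Step 3(b) increases it, which proves the second part.

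By (4.6), \(\|P_Na_j\|\le Cr_j^{1-\tau}/(j+1)\to0\). Choose \(j_0\) so that \(\|P_Na_j\|<1/(q+1)\) for \(j\ge j_0\). Suppose that a list contains \(q+1\) such indices. As \(N\) has codimension \(q\), some combination of the corresponding \(a_j\) with \(\max|\xi_j|=1\) lies in \(N\). Its norm is less than 1, contradicting (4.8). \(\square\)

So far only a Lipschitz Jacobian has been used. For the higher order we assume the following.

**Assumption 4.3.** The map \(c\) has smoothness \(2+\nu\) near \(x^*\), and \(\tau\le\nu\le2\tau\).

Put \(H=c''(x^*)\) and \(\nu'=\min\{\nu,1\}\). Then \(c''\) is Hölder continuous with exponent \(\nu'\) near \(x^*\), and

\[
\tau\le\nu',\qquad \nu\le2\nu'\le1+\nu' .
\]

**Lemma 4.5.** *Under Assumptions 4.1–4.3, for all large \(k\),*

\[
\|M_k-H[u_k,\cdot]\|\le Cr_k^{\nu'},\qquad \|z_k-H[u_k,u_k]\|\le Cr_k^{\nu}, \tag{4.9}
\]

\[
r_{k+1}\le Cr_k^2\big(\|\hat h_k-H[u_k,u_k]\|+r_k^{\nu'}\big). \tag{4.10}
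\]

**Proof.** By (4.5), \(J_{k+1}-J_k=H[s_k,\cdot]+O(r_k^{1+\nu'})\). Together with (4.3) and (4.6), this gives the first estimate.

Let \(f(t)=c(x_k+ts_k)\). The identity

\[
f''(1)=6(f(0)-f(1))+2f'(0)+4f'(1)
\]

is exact when \(f\) is replaced by a polynomial of degree at most three. Take the Taylor polynomial of \(f\) at 1, of degree two if \(\nu\le1\) and of degree three otherwise. On \([0,1]\) it approximates \(f\) and \(f'\) within \(O(r_k^{2+\nu})\). Also, \(f''(1)=H[s_k,s_k]+O(r_k^2r_{k+1}^{\nu'})\), and \(r_{k+1}^{\nu'}\le Cr_k^\nu\) by (4.4). Therefore

\[
6(c_k-c_{k+1})+(2J_k+4J_{k+1})s_k=H[s_k,s_k]+O(r_k^{2+\nu}).
\]

With \(t_k=s_k-p_k=O(r_k^2)\), we further have

\[
H[p_k,p_k]=H[s_k,s_k]-2H[s_k,t_k]+H[t_k,t_k]=H[s_k,s_k]-2(J_{k+1}-J_k)t_k+O(r_k^{3+\nu'}).
\]

These two relations prove the second estimate in (4.9).

The sequence \(\{\Lambda_k\}\) is nondecreasing and bounded, so it converges. For large \(k\),

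\[
\|H[u_k,u_k]\|\le\|M_k\|+o(1)\le\Lambda_{k+1}-1+o(1)\le\Lambda_k .
\]

Hence \(\|h_k-H[u_k,u_k]\|\le\|\hat h_k-H[u_k,u_k]\|\). Taylor's formula gives \(\omega_k\le Cr_k^2(\|h_k-H[u_k,u_k]\|+r_k^{\nu'})\), and (4.10) follows from (4.4). \(\square\)

We can now prove the main result.

**Theorem 4.2.** *Let Assumptions 4.1 and 4.2 hold.*

*(i) The sequence \(\{x_k\}\) converges Q-quadratically to \(x^*\). For all large \(k\), iteration \(k\) evaluates \(c\) and \(J\) only at \(x_{k+1}\).*

*(ii) If Assumption 4.3 also holds, the R-order is at least \(\rho=\rho(q,\nu)>2\). More precisely, there is \(a>0\) such that*

\[
\|x_k-x^*\|\le\exp(-a\rho^k)\qquad\text{for all large }k.
\]

**Proof.** Part (i) follows from Lemma 4.2.

For (ii), fix \(j_0\) as in Lemma 4.4, so large that \(r_j<1\) and all the preceding estimates hold for \(j\ge j_0\). Let \(k\ge j_0+q\) and \(\mathcal L^+=\{j\in\mathcal L_k:j\ge j_0\}\), so that \(|\mathcal L^+|\le q\).

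*First, we bound the error of the estimate (3.3).* By (3.2) and the symmetry of \(H\),

\[
\hat h_k-H[u_k,u_k]=\sum_i\lambda_i^2\big(z_i-H[u_i,u_i]\big)+2\sum_i\lambda_i\big(M_i-H[u_i,\cdot]\big)\Big(v_k+\sum_{j<i}\lambda_ju_j\Big)-H[v_k,v_k],
\]

with indices in \(\mathcal L_k\). There are finitely many indices \(j<j_0\), so \(|\lambda_j|\le Cg_k\) for these. Also \(\|v_k\|\le g_k\). After expansion, the terms are of three kinds.

- A term with no index in \(\mathcal L^+\) has norm at most \(Cg_k^2\).
- A term pairing \(i\in\mathcal L^+\) with \(v_k\), or with an index below \(j_0\), has norm at most \(C|\lambda_i|r_i^{\nu'}g_k\). This is at most \(Cg_k^2\), because \(r_i^{\nu'}\le\phi_i\).
- A term with both indices \(i\ge j\) in \(\mathcal L^+\) has norm at most \(C|\lambda_i\lambda_j|r_j^\nu\). This follows from (4.9), using \(r_i^{\nu'}\le Cr_j^{2\nu'}\le Cr_j^\nu\) when \(i>j\).

Define

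\[
B_k=g_k^2+\sum_{i,j\in\mathcal L^+}|\lambda_i\lambda_j|\,r_j^\nu .
\]

Since \(\|u_k\|=1\), (3.2) gives \(1\le C(g_k^2+\sum_{j\in\mathcal L^+}\lambda_j^2)\). Moreover, \(r_k^{\nu'}\le Cr_j^\nu\) for \(j\in\mathcal L^+\). Hence \(r_k^{\nu'}\le CB_k\), and (4.10) becomes

\[
r_{k+1}\le Cr_k^2B_k. \tag{4.11}
\]

*Second, we bound \(B_k\) by volumes.* Put

\[
W_k=(r_{k-1}r_{k-2}\cdots r_{k-q})^\tau,\qquad D_k=V_kW_k .
\]

Hadamard's inequality gives \(V_k\le C\prod_{l\in\mathcal L^+}r_l^{-\tau}\). The residuals decrease and \(|\mathcal L^+|\le q\), so

\[
W_k\le D_k\le C .
\]

The second inequality in (4.7) reads

\[
g_k\le(k+1)\,r_{k-q}^\tau\,D_{k+1}/D_k .
\]

Let \(i,j\in\mathcal L^+\). The first inequality in (4.7) gives \(|\lambda_i|V_k\le C\prod_{l\in\mathcal L^+}r_l^{-\tau}\), and the definition of \(g_k\) gives \(|\lambda_j|\le g_kr_j^{-\tau}\). Thus

\[
|\lambda_i\lambda_j|r_j^\nu\le\frac{Cg_k}{V_k}\prod_{l\in\mathcal L^+}r_l^{-(2\tau-\nu)}\prod_{l\in\mathcal L^+\setminus\{j\}}r_l^{-(\nu-\tau)}.
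\]

Both \(2\tau-\nu\) and \(\nu-\tau\) are nonnegative. The two products have at most \(q\) and \(q-1\) factors, with distinct indices below \(k\). They do not decrease if we replace their indices by the last \(q\) and the last \(q-1\) indices below \(k\), respectively. Therefore

\[
|\lambda_i\lambda_j|r_j^\nu\le\frac{Cg_k\,r_{k-q}^{\nu-\tau}}{V_kW_k}\le C(k+1)\,r_{k-q}^\nu\frac{D_{k+1}}{D_k^2}.
\]

Since \(\nu\le2\tau\) and \(D_{k+1}\le C\), we also have \(g_k^2\le C(k+1)^2r_{k-q}^\nu D_{k+1}/D_k^2\). Substitution in (4.11) yields

\[
\frac{r_{k+1}}{D_{k+1}}\le C(k+1)^2\Big(\frac{r_k}{D_k}\Big)^2r_{k-q}^\nu. \tag{4.12}
\]

*Finally, we solve this recursion.* Let \(T_k=K(k+1)^2r_k/D_k\). If the constant \(K\) is large enough, then \(D_k\le C\) and (4.12) give, for all large \(k\),

\[
r_k\le T_k,\qquad T_{k+1}\le T_k^2\,T_{k-q}^\nu .
\]

By (4.4), \(r_{k-i}\ge r_k^{2^{-i}}/C\) for \(1\le i\le q\). As \(\tau\le1\), we get \(D_k\ge W_k\ge r_k^{1-2^{-q}}/C\). Hence \(T_k\le C(k+1)^2r_k^{2^{-q}}\), which tends to zero because \(r_k\) decreases at least geometrically.

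Choose \(q+1\) consecutive large indices with \(T_k<1\), and \(a>0\) such that \(T_k\le\exp(-2a\rho^k)\) at these indices. By (1.2) and induction, this bound holds at all later indices. The result follows from (4.5). \(\square\)

## 5. Lower bounds

By a *deterministic first-order method* we mean any rule that, for each \(k\ge0\), selects an evaluation point \(x_k\) and an approximate solution \(\hat x_k\) as functions of \(c(x_j)\) and \(J(x_j)\), \(j<k\). Memory and arithmetic are unrestricted. Multi-step methods are included by numbering all their evaluation points.

Fix \(1\le q\le n\) and \(0<\eta\le1/10\), and let \(x'\) denote the first \(q\) components of \(x\). We use the problems

\[
c(x)=x'-\Phi(x')=0,\qquad I=\emptyset,\qquad\Omega=\mathbb R^n, \tag{5.1}
\]

where \(\Phi:\mathbb R^q\to\mathbb R^q\) and \(\|\Phi'\|\le\eta\). The map \(\Phi\) has a unique fixed point, the error bound (4.2) holds globally with \(\kappa=10/9\), and \(J\) has rank \(q\) everywhere.

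**Theorem 5.1.** *Let \(0\le\nu\le2\). There is a constant \(A\), depending only on \(q\), \(\nu\) and \(\eta\), such that the following hold for every deterministic first-order method.*

*(i) There is a problem (5.1) with \(\|\Phi\|_{2+\nu}\le\eta\) on which*

\[
d(\hat x_k,S)\ge\exp\big(-A\,\rho(q,\nu)^k\big)\qquad\text{for all }k\ge0.
\]

*(ii) There is a problem (5.1) with \(\Phi\in C^\infty\) and \(\|\Phi\|_4\le\eta\) on which*

\[
d(\hat x_k,S)\ge\exp\big(-A\,\rho(q-1,1)^k\big)\qquad\text{for all }k\ge0.
\]

**Proof.** The evaluations and the distances depend only on the first \(q\) components, so we may take \(n=q\). Let \(s=2+\nu\) in case (i) and \(s=4\) in case (ii). Let \(\mathcal I_k\) consist of the nonnegative integers among \(k-1,k-1-q,k-1-2q,\dots\).

For a constant \(0<\zeta\le1/20\) to be fixed below, set \(\varepsilon_j=1\) for \(j<0\), and for \(k\ge0\)

\[
\text{(i)}\quad\varepsilon_k=\zeta\,2^{-k}\varepsilon_{k-1}^2\varepsilon_{k-1-q}^\nu,\qquad\qquad
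\text{(ii)}\quad\varepsilon_k=\zeta\,2^{-k^2}\prod_{j\in\mathcal I_k}\varepsilon_j^2 . \tag{5.2}
\]

In both cases \(\varepsilon_k\le\varepsilon_{k-1}/20\), so \(5\sum_{j>k}\varepsilon_j\le\varepsilon_k/2\).

*The construction.* We build maps \(\Phi_k\) with fixed points \(\alpha_k\), starting from \(\Phi_{-1}=0\) and \(\alpha_{-1}=0\). At stage \(k\), let \(x_k\) and \(\hat x_k\) be the points selected by the method on the problem defined by \(\Phi_{k-1}\). Any \(q\) points of \(\mathbb R^q\) lie in a hyperplane. So there is a unit vector \(b_k\) such that \(\ell_k(x)=b_k^T(x-x_k)\) vanishes at \(x_j\) for \(\max\{0,k-q+1\}\le j\le k\). We will set

\[
\Phi_k=\Phi_{k-1}+4\sigma_k\varepsilon_kf_k\,b_k,\qquad\sigma_k\in\{-1,0,1\}.
\]

Here \(f_k\) is a smooth scalar function with \(f_k(\alpha_{k-1})=1\) that vanishes, together with its gradient, at \(x_0,\dots,x_{k-1}\). Earlier evaluations are therefore unchanged. We will choose \(\sigma_k\) so that

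\[
\|\alpha_k-\alpha_{k-1}\|\le5\varepsilon_k,\qquad|\ell_k(\alpha_k)|\ge\varepsilon_k,\qquad|b_k^T(\alpha_k-\hat x_k)|\ge\varepsilon_k. \tag{5.3}
\]

Assume (5.3) at all earlier stages. Then

\[
\|\alpha_{k-1}-x_j\|\ge|\ell_j(\alpha_{k-1})|\ge\varepsilon_j/2\qquad(0\le j<k). \tag{5.4}
\]

*The function \(f_k\).* Fix a \(C^\infty\) function \(\psi\) with \(\psi(0)=1\) and support in the open unit ball. Let \(f_0=1\). For \(k\ge1\), write \(\alpha=\alpha_{k-1}\).

In case (i), put \(\delta=\varepsilon_{k-1-q}/2\) and

\[
f_k(x)=\Big(\frac{\ell_{k-1}(x)}{\ell_{k-1}(\alpha)}\Big)^2\psi\Big(\frac{x-\alpha}{\delta}\Big).
\]

The first factor vanishes with its gradient at the points \(x_j\) with \(k-q\le j<k\). By (5.4), the second factor vanishes near all older points. We have \(\varepsilon_{k-1}\le\delta\le1\) and \(|\ell_{k-1}(\alpha)|\ge\varepsilon_{k-1}\). So, as a function of \((x-\alpha)/\delta\), \(f_k\) has derivatives of orders \(0,\dots,4\) bounded by a constant times \((\delta/\varepsilon_{k-1})^2\). Rescaling multiplies the norm \(\|\cdot\|_s\) by at most \(\delta^{-2-\nu}\). Hence

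\[
4\varepsilon_k\|f_k\|_s\le K\zeta\,2^{-k},
\]

where \(K\) depends only on \(\psi\).

In case (ii), put

\[
f_k(x)=\psi(x-\alpha)\prod_{j\in\mathcal I_k}\Big(\frac{\ell_j(x)}{\ell_j(\alpha)}\Big)^2 .
\]

Every earlier point is a zero of one of the squared factors. There are at most \(2k\) affine factors. On the support of \(f_k\), the factor \(\ell_j/\ell_j(\alpha)\) and its gradient are bounded by \(3/\varepsilon_j\), by (5.4). By Leibniz's rule, the derivatives of \(4\varepsilon_kf_k\) of order at most \(i\) are bounded by

\[
K_i\,\zeta\,(2k+1)^i\,9^k\,2^{-k^2},
\]

where \(K_i\) depends only on \(i\) and \(\psi\). This is summable in \(k\) for every \(i\).

In both cases we can fix \(\zeta\) in advance, independently of the method, so that these bounds give \(\sum_k4\varepsilon_k\|f_k\|_s\le\eta\).

*The choice of \(\sigma_k\).* Each of the three candidates \(\Phi^\sigma\) for \(\Phi_k\) has Lipschitz constant at most \(1/10\). Its fixed point \(\alpha^\sigma\) satisfies

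\[
\alpha^\sigma-\alpha_{k-1}=4\sigma\varepsilon_kb_k+\big(\Phi^\sigma(\alpha^\sigma)-\Phi^\sigma(\alpha_{k-1})\big).
\]

Thus \(\|\alpha^\sigma-\alpha_{k-1}\|\le5\varepsilon_k\), and the term in parentheses has norm at most \(\varepsilon_k/2\). The three numbers \(b_k^T\alpha^\sigma\) are therefore at least \(3\varepsilon_k\) apart. Each of the last two conditions in (5.3) excludes at most one value of \(\sigma\), so an admissible \(\sigma_k\) exists.

*The limit.* The maps \(\Phi_k\) converge in \(\|\cdot\|_s\) to a map \(\Phi\) with \(\|\Phi\|_s\le\eta\), which is \(C^\infty\) in case (ii). Its fixed point is \(\lim\alpha_k\). On the resulting problem the method selects the same points \(x_k\) and \(\hat x_k\) as in the construction. By (5.3), \(d(\hat x_k,S)\ge\varepsilon_k/2\).

It remains to estimate \(\varepsilon_k\). Let \(t=\rho(q,\nu)\) in case (i) and \(t=\rho(q-1,1)\) in case (ii). Then, respectively,

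\[
2t^{-1}+\nu t^{-q-1}=1,\qquad\qquad 2\sum_{i\ge0}t^{-1-iq}=1 .
\]

By (5.2), the numbers \(A_k=\max_{j\le k}t^{-j}\log(1/\varepsilon_j)\) satisfy

\[
A_k\le A_{k-1}+t^{-k}\big(\log(1/\zeta)+k^2\log2\big),\qquad A_{-1}=0 .
\]

They are bounded, which proves both statements. \(\square\)

Theorems 4.2 and 5.1(i) determine the leading term of the local evaluation complexity. Under Assumptions 4.1–4.3, the TRM method reaches accuracy \(\varepsilon\) with at most

\[
\frac{\log\log(1/\varepsilon)}{\log\rho(q,\nu)}+O(1)
\]

evaluation points, where the \(O(1)\) term depends on the problem and the run. Every deterministic first-order method needs this many, up to an additive constant, on some problem with the same \(q\) and \(\nu\).

To compare the two orders for \(C^\infty\) problems, let \(t=\rho(q-1,1)\) and \(\rho=\rho(q,2)\). Since \(t^q(t-2)=t>2=\rho^q(\rho-2)\), we have \(t>\rho\). Hence

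\[
t-\rho=t^{1-q}-2\rho^{-q}\le(t-2)t^{-q}=t^{1-2q}\le2\cdot4^{-q}.
\]

## 6. Conclusions and perspectives

Under a local error bound and smoothness \(2+\nu\), \(0<\nu\le2\), the values and Jacobians computed at the iterates suffice for R-order \(\rho(q,\nu)>2\) on systems of mixed equalities and inequalities. Among deterministic first-order methods, this order per evaluation point is optimal in the worst case. It depends on the rank of the active gradients and not otherwise on the number of variables or constraints.

The optimality statement counts evaluation points. When a Jacobian costs much more than a function value, multi-step methods such as [5,6] may be more economical. The results are asymptotic and assume exact arithmetic. We have made no numerical experiments, and an implementation would have to guard against cancellation in (3.5).

For smoothness above four we have only enclosed the optimal order between \(\rho(q,2)\) and \(\rho(q-1,1)\). Its exact value, and lower bounds for randomized methods, are not settled here.
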